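\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{ass}{Assumption}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\tO}{\tilde O}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pen}{\operatorname{pen}}

\title{Exact minimax risk and sharp adaptation for the intensity of\\ randomly shifted Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a periodic intensity from $n$ independent Poisson processes, each translated by an unobserved shift whose known density has degree of ill-posedness $\nu$. Bigot, Gadat, Klein and Marteau identified the minimax quadratic risk up to a logarithmic factor when the smoothness satisfies $s>2\nu+1$. We prove that linear deconvolution gives the exact asymptotic minimax risk over Sobolev balls if and only if $s>\nu-1/2$, and we compute this risk. At $s=\nu-1/2$, linear deconvolution has the optimal rate but not the optimal constant. We also determine the order of the minimax risk over Besov balls with $2\le p<\infty$, for every $s>0$ and every $\nu$. For $\nu=1$ and $s<1/2$ it is $(\log^2 n/n)^{s/(2s+1)}$. A single estimator, which does not depend on the ball, attains the exact constant and all these rates with no logarithmic loss.
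\end{abstract}

\section{Introduction}

Counts collected on several individuals often follow a common profile, up to a translation that changes from one individual to the next. Motivated by genomic data, Bigot, Gadat, Klein and Marteau \cite{BGKM} modeled this situation by randomly shifted Poisson processes and related it to deconvolution. This paper determines how far that relation goes, both for rates and for constants.

The model is as follows. Let $\tau_1,\dots,\tau_n$ be i.i.d.\ with a known density $g$ on $\mathbb T=\R/\Z$, and let $\lambda\in L^2(\mathbb T)$ be nonnegative. Given the shifts, $N^1,\dots,N^n$ are independent Poisson processes on $\mathbb T$ with intensities $\lambda(\cdot-\tau_i)$. Only the $N^i$ are observed. The risk of an estimator and the minimax risk over a class $\Lambda$ are
$$
\cR(\hat\lambda,\lambda)=\E\|\hat\lambda-\lambda\|_2^2,\qquad
\cR_n(\Lambda)=\inf_{\hat\lambda}\sup_{\lambda\in\Lambda}\cR(\hat\lambda,\lambda).
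$$
Suppose that the Fourier coefficients of $g$ decay like $|\ell|^{-\nu}$. Over Besov balls $B^s_{p,q}(A)$, Theorem 3.1 of \cite{BGKM} gives the adaptive upper bound $(\log n/n)^{2s/(2s+2\nu+1)}$ under some conditions on $(s,p)$. Their Theorem 4.1 gives the lower bound $n^{-2s/(2s+2\nu+1)}$ when $s>2\nu+1$. We know of no sharper published result for this model.

Our first contribution is the exact asymptotic minimax risk over Sobolev balls for $s>\nu-1/2$, with a proof that the formula fails for every other $s$ (Theorem \ref{th:exact}). Our second contribution is that $\cR_n(B^s_{p,q}(A))\asymp r_n$ for all $s>0$ and $2\le p<\infty$ (Theorems \ref{th:up} and \ref{th:low}), where
\begin{equation}\label{eq:rate}
r_n=\begin{cases}
n^{-\frac{2s}{2s+2\nu+1}}&\text{if } s\ge\nu-1/2,\\[2pt]
n^{-\frac{s}{2s+1}}&\text{if } s<\nu-1/2,\ \nu<1,\\[2pt]
(\log^2 n/n)^{\frac{s}{2s+1}}&\text{if } s<\nu-1/2,\ \nu=1,\\[2pt]
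n^{-\frac{s(2\nu-1)}{\nu(2s+2\nu-1)}}&\text{if } s<\nu-1/2,\ \nu>1.
\end{cases}
\end{equation}
The case $\nu=1$ includes exponentially distributed shifts. One adaptive estimator attains the constant and the rates. It also removes the logarithm from the upper bound of \cite{BGKM} in the whole range of that result, including $p<2$.

Adaptive intensity estimation without shifts is treated in \cite{RB}, and Poisson inverse problems in \cite{AB}. Kroll \cite{Kroll} obtains minimax rates when each point has its own independent error, so that the observed processes remain Poisson. Exact constants go back to Pinsker \cite{Pinsker}; see \cite{CT} for sharp adaptation in Gaussian inverse problems. Shifted curves in Gaussian noise are analyzed by deconvolution in \cite{BG,BGM}.

In the present model, points of one trajectory share their shift, and pairs of points carry information that is absent from the mean intensity. The use of second moments under non-uniform shifts comes from multi-reference alignment \cite{Abbe,ALSS}, as does the control of divergences by moment tensors \cite{BNR}. Our estimator performs two-dimensional principal component steps along a tree, a device related to treelets \cite{LNW}. For $\nu=1$, our lower bound uses information percolation \cite{ABoix,PW}.

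Section \ref{sec:lin} studies linear estimators and the exact minimax risk. Section \ref{sec:ad} constructs the adaptive estimator and proves the upper bounds. The lower bounds are proved in Section \ref{sec:low}.

\section{Linear estimation}\label{sec:lin}

\subsection{Inverse problem formulation}

Put $e_\ell(t)=e^{2\pi i\ell t}$, $c_\ell(f)=\int fe_{-\ell}$, $\theta_\ell=c_\ell(\lambda)$ and $\gamma_\ell=c_\ell(g)$. The following assumption is in force throughout. It is implied by Assumptions 2.1 and 2.2 of \cite{BGKM}, after reducing the shifts modulo one.

\begin{ass}
The density $g$ is bounded, and $|\gamma_\ell|\asymp(1+|\ell|)^{-\nu}$ for $\ell\in\Z$.
\end{ass}

Since $g\in L^2$, necessarily $\nu>1/2$. Positive constants $c,C$ may depend on $g$ and on the class $\Lambda$, but not on $n$ or $\lambda\in\Lambda$. In all upper bounds, $\Lambda$ is bounded in $L^2$. The integer $n$ is always large enough.

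For a trajectory $N$, let $K$ be its number of points. Let $N^{(r)}(\Phi)$ be the sum of $\Phi$ over the ordered $r$-tuples of distinct points of $N$, and write $N(\varphi)=N^{(1)}(\varphi)$. Given a subsample of size $m$, let $z_\ell$ and $Y_{k\ell}$ be the averages over this subsample of
$$
\gamma_\ell^{-1}N(e_{-\ell})\qquad\text{and}\qquad\gamma_{k-\ell}^{-1}N^{(2)}(e_{-k}\otimes e_\ell).
$$
The matrix $Y$ is Hermitian. Conditioning on the shift gives
\begin{equation}\label{eq:mom}
\E z_\ell=\theta_\ell,\qquad \E Y_{k\ell}=\theta_k\bar\theta_\ell,\qquad
\E|z_\ell-\theta_\ell|^2=\frac{\theta_0+|\theta_\ell|^2(1-|\gamma_\ell|^2)}{m|\gamma_\ell|^2}.
\end{equation}
The noise in $Y_{k\ell}$ grows only with $|k-\ell|$, however large $k$ and $\ell$ are.

\begin{lemma}\label{lem:mom}
For integers $r\ge2$, $\E|N(\varphi)|^r\le Cr!\|\varphi\|_r^r$ and $\E|N^{(2)}(\Phi)|^r\le C_r\|\Phi\|_r^r$. Moreover, let $u,v$ be unit vectors of $\ell^2(\Z)$.
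\begin{enumerate}
\item[(i)] If $u$ is supported in $[-M,M]$ with $1\le M\le m$, then $\PP(|u^*(z-\theta)|>xM^\nu/\sqrt m)\le Ce^{-cx}$ for $x\ge0$.
\item[(ii)] If $u,v$ are supported in one interval of $D$ integers, then $\E|u^*(Y-\theta\theta^*)v|^2\le CD^{2\nu}/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the shift, $K$ is Poisson with mean $\theta_0$. By H\"older's inequality and the Mecke formula, the two moments are at most
$$
\E(K+1)^{r-1}\int|\varphi|^r\,(\lambda\star g)\qquad\text{and}\qquad \E(K+2)^{2r-2}\int|\Phi|^r\lambda_2,
$$
where $\lambda_2(x,y)=\int\lambda(x-\tau)\lambda(y-\tau)g(\tau)d\tau\le\|g\|_\infty\|\lambda\|_2^2$ and $\lambda\star g\le\|g\|_\infty\theta_0$. This proves the first claim.

Next, $u^*z$ is an average of copies of $N(\varphi)$ with $\varphi=\sum\bar u_\ell\gamma_\ell^{-1}e_{-\ell}$. Here $\|\varphi\|_2\le CM^\nu$ and $\|\varphi\|_\infty\le\sqrt{3m}\|\varphi\|_2$, so (i) follows from Bernstein's inequality \cite[Proposition 2.9]{Massart}. For (ii), take $r=2$ and $\Phi=\sum\bar u_kv_\ell\gamma_{k-\ell}^{-1}e_{-k}\otimes e_\ell$.
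\end{proof}

For $\ell\ge1$ let $\varphi_\ell(t)=\sqrt2\cos(2\pi\ell t)$ and $\varphi_{-\ell}(t)=\sqrt2\sin(2\pi\ell t)$. Let $f=\sum_{0<|\ell|\le M}\omega_\ell x_\ell\varphi_\ell$, with $M\ge2$, fixed reals $x_\ell$ and independent uniform signs $\omega_\ell$. The inequalities of Khintchine and Salem--Zygmund \cite{Kahane} state that
\begin{equation}\label{eq:SZ}
\E\|f\|_p\le C_p\|f\|_2\quad(p<\infty),\qquad \E\|f\|_\infty\le C\sqrt{\log M}\,\|f\|_2 .
\end{equation}

\subsection{The best linear filter}

As in \cite{BGKM}, consider the Sobolev ball
$$
H_s(A)=\Big\{\lambda\ge0:\ \sum_\ell(1+|\ell|^{2s})|\theta_\ell|^2\le A\Big\},\qquad s,A>0.
$$
A linear filter is an estimator $\sum\delta_\ell z_\ell e_\ell$ with non-random weights, computed on the whole sample. Pinsker's filter $\hat\lambda_{M,s}$ has $\delta_\ell=(1-|\ell/M|^s)_+$. For these weights, set
$$
\sigma_\ell^2=\frac1{n|\gamma_\ell|^2},\qquad \rho=\frac{M^{2s}}2\sum_\ell\sigma_\ell^2\delta_\ell^2,\qquad
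v_\ell=\rho\sigma_\ell^2\frac{\delta_\ell}{1-\delta_\ell}\quad(\ell\ne0).
$$
The quantity $\rho^2+\sum_{\ell\ne0}|\ell|^{2s}v_\ell$ increases continuously from $0$ to $\infty$ with $M>0$. Let $M=M_n$ be the point where it equals $A$. Both of its terms are of order $(M^{2s+2\nu+1}/n)^2$, so
$$
M_n\asymp n^{1/(2s+2\nu+1)},\qquad\rho\asymp1,\qquad A-\rho^2\asymp1 .
$$
Since $|\ell|^{2s}v_\ell=\rho M^{2s}\sigma_\ell^2\delta_\ell(1-\delta_\ell)$, we may define
\begin{equation}\label{eq:Pn}
P_n=M_n^{-2s}(A+\rho^2)=\rho\sum_\ell\sigma_\ell^2\delta_\ell .
\end{equation}
The number $\rho$ is the least favorable total mass. It appears because the mass of $\lambda$ both sets the noise level and uses part of the radius.

If $|\gamma_\ell|\sim\gamma|\ell|^{-\nu}$ and $\beta=2\nu+1$, Riemann sums give $\rho\to\rho_*=\sqrt{As/(s+\beta)}$ and
\begin{equation}\label{eq:explicit}
P_n\sim A\,\frac{2s+\beta}{s+\beta}\left(\frac{2s^2}{n\gamma^2\rho_*\,\beta(s+\beta)(2s+\beta)}\right)^{\frac{2s}{2s+\beta}}.
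\end{equation}

\begin{proposition}\label{prop:lin}
Let $M=M_n$. Uniformly over $H_s(A)$,
\begin{equation}\label{eq:linrisk}
\cR(\hat\lambda_{M,s},\lambda)\le P_n-M^{-2s}(\theta_0-\rho)^2+o(P_n).
\end{equation}
The smallest maximal risk of a linear filter over $H_s(A)$ is $(1+o(1))P_n$.
\end{proposition}

\begin{proof}
The squared bias is at most $M^{-2s}(A-\theta_0^2)$. By \eqref{eq:mom}, the variance is $2\rho\theta_0M^{-2s}+O(M^{2\nu}/n)$. This gives \eqref{eq:linrisk}.

Conversely, fix $\eta\in(0,1)$. Take $\theta_0=\rho$ and $\theta_\ell=\theta_{-\ell}=\pm\sqrt{(1-\eta)v_\ell}$ for $\ell\ge\eta M$, the other coefficients being zero. By \eqref{eq:SZ}, some choice of signs makes $\lambda$ nonnegative, and then $\lambda\in H_s(A)$. By \eqref{eq:mom}, any linear filter has risk at least
\[
\sum_\ell\frac{|\theta_\ell|^2\rho\sigma_\ell^2}{|\theta_\ell|^2+\rho\sigma_\ell^2}\ge(1-\eta)\rho\sum_{|\ell|\ge\eta M}\sigma_\ell^2\delta_\ell\ge(1-C\eta)P_n.\qedhere
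\]
\end{proof}

\subsection{Exact minimax risk on Sobolev balls}

\begin{theo}\label{th:exact}
Let $s,A>0$. As $n\to\infty$, the ratio $\cR_n(H_s(A))/P_n$
\begin{enumerate}
\item[(i)] tends to $1$ if $s>\nu-1/2$;
\item[(ii)] has all its limit points in a compact subset of $(0,1)$ if $s=\nu-1/2$;
\item[(iii)] tends to $0$ if $s<\nu-1/2$.
\end{enumerate}
\end{theo}

\begin{proof}
Part (i) follows from \eqref{eq:linrisk} and Theorem \ref{th:low}(i) below. The set $H_s(A)$ lies between two balls of $B^s_{2,2}$. Hence (iii) follows from Theorem \ref{th:up}(ii), and the lower bound in (ii) from Theorem \ref{th:low}(ii). It remains to improve on $P_n$ by a fixed factor when $s=\nu-1/2$.

Let $M=M_n$ and $M/3\le|\ell|\le M/2$. Then $\varsigma_\ell^2:=\rho\sigma_\ell^2\asymp n^{-1/2}\asymp M^{-2s-1}$, and $\delta=\delta_\ell$ stays away from $0$ and $1$. Using the whole sample, write
$$
\vartheta=\theta_\ell/\varsigma_\ell,\quad x=|\vartheta|^2,\quad Z=z_\ell/\varsigma_\ell=\vartheta+\xi,\quad X=Y_{\ell\ell}/\varsigma_\ell^2=x+\zeta,\quad v=\frac\delta{1-\delta}.
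$$
Let $U=X-v+1-|Z|^2/2$, and let $U_T$ be its projection on $[-T,T]$, where $T\ge1$. At these frequencies we replace the weight $\delta$ of $\hat\lambda_{M,s}$ by $\delta+\varepsilon U_T$. The squared error at $\ell$ changes by
\begin{equation}\label{eq:change}
2\varepsilon\varsigma_\ell^2GU_T+\varepsilon^2U_T^2|z_\ell|^2,\qquad G=\re\big[\overline{(\delta Z-\vartheta)}Z\big].
\end{equation}
Expanding the definitions,
$$
G=-(1-\delta)x+(2\delta-1)\re(\bar\vartheta\xi)+\delta|\xi|^2,\qquad
U=\tfrac x2-v+1+\zeta-\re(\bar\vartheta\xi)-\tfrac12|\xi|^2 .
$$

The pair $(\xi,\zeta)$ is $n^{-1/2}$ times a sum of centered i.i.d.\ vectors, each bounded by a copy of $C(1+K)^2$. So its moments are bounded, and its cumulants of orders three and four tend to zero. By \eqref{eq:mom}, $\E|\xi|^2=y+o(1)$ with $y=\theta_0/\rho$. A translation by $\tau$ multiplies $N(e_{-\ell})$ by $e_{-\ell}(\tau)$ and leaves $N^{(2)}(e_{-\ell}\otimes e_\ell)$ unchanged. Hence $\E\xi^2$ and $\E\xi\zeta$ are $O(|\gamma_\ell|+|\gamma_{2\ell}|)=o(1)$. All these estimates are uniform in $\ell$ and $\lambda$.

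\medskip\noindent\underline{Large $x$.} Put $w=1+|\xi|+|\zeta|$. If $x\ge C_0w^2$ with $C_0$ large, then $G\le-cx$ and $U_T\ge1$. Otherwise $|GU_T|+cx\le Cw^4$. Thus $\E GU_T\le-cx+C$, with constants independent of $T$. Fix $x_0$ so that $\E GU_T\le-1$ for $x\ge x_0$.

\medskip\noindent\underline{Bounded $x$.} For $x\le x_0$, the moment estimates give
$$
\E GU=\big(\delta y-(1-\delta)x\big)\Big(\frac{x-y}2-v+1\Big)-\frac{(2\delta-1)xy}2-\frac{\delta y^2}2+o(1).
$$
At $y=1$ this polynomial equals $-\frac12[(1-\delta)(x-v)^2+\delta v]\le-c$. Also $\E|G(U-U_T)|\le\E|G|U^2/T\le C/T$. For a large fixed $T$ we therefore have, for all $x$,
$$
\E GU_T\le-c+C|\theta_0-\rho|.
$$

Over the modified frequencies, $\sum\varsigma_\ell^2\asymp M^{-2s}$ and $\sum\E|z_\ell|^2\le CM^{-2s}$. By \eqref{eq:linrisk} and \eqref{eq:change}, the new estimator has risk at most
$$
P_n+M^{-2s}\big[-(\theta_0-\rho)^2-c\varepsilon+C\varepsilon|\theta_0-\rho|+C\varepsilon^2+o(1)\big].
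$$
The bracket is at most $-c\varepsilon+C'\varepsilon^2+o(1)$. Since $M^{-2s}\asymp P_n$, a small fixed $\varepsilon$ completes the proof.
\end{proof}

\section{Adaptive estimation in Besov spaces}\label{sec:ad}

\subsection{Meyer wavelets}

Let $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be the real periodized Meyer basis \cite{Meyer}. The spectrum of $\psi_{jk}$ lies in $\{2^j/3\le|\ell|\le2^{j+2}/3\}$, and $\sum_k|\psi_{jk}|\le C2^{j/2}$. For $1\le p,q\le\infty$ and $\beta_{jk}=\int f\psi_{jk}$, put
$$
\|f\|_{s,p,q}=|c_0(f)|+\big\|\big(2^{j(s+1/2-1/p)}\|(\beta_{jk})_k\|_{\ell^p}\big)_{j\ge0}\big\|_{\ell^q}.
$$
We write $B^s_{p,q}(A)$ for the set of nonnegative $\lambda\in L^2$ with $\|\lambda\|_{s,p,q}\le A$.

We use the following standard facts. On this ball, $\sum_k\beta_{jk}^2\le C2^{-2js^*}$ with $s^*=s-(1/p-1/2)_+$. In particular, $\sum_{|\ell|>M}|\theta_\ell|^2\le CM^{-2s}$ if $p\ge2$. A trigonometric polynomial of degree at most $2M$ satisfies
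\begin{equation}\label{eq:bern}
\|f\|_{s,p,q}\le CM^s\|f\|_p .
\end{equation}

\subsection{Construction of the estimator}

We select among three families of real trigonometric polynomials. Each candidate $f$ has a non-random bound $d_f$ on its degree. The first family consists of the filters $\hat\lambda_{M,s'}$ with $M$ a positive integer and $s'\in\{1/n,2/n,\dots,n\}$; here $d_f=M$.

\paragraph{Thresholding estimators.} Let $\hat\beta_{jk}=\sum_\ell\overline{c_\ell(\psi_{jk})}z_\ell$. For integers $0\le j_0\le j_1$, take
$$
f=z_0+\sum_{j\le j_1}\sum_k\hat\beta_{jk}\mathbf 1_{\{|\hat\beta_{jk}|\ge t_j\}}\psi_{jk},\qquad t_j=(j-j_0)_+^2\,\frac{2^{j\nu}}{\sqrt n},\qquad d_f=2^{j_1+1}.
$$
Thresholds that grow with $j-j_0$ are an idea of Delyon and Juditsky \cite{DJ}.

\paragraph{Merging estimators.} These learn from $Y$ the direction of $\theta$ on each block of frequencies. Only one complex coefficient per block is then left to be deconvolved.

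Let $b\ge2$ be a power of two and $S$ a Hermitian $b\times b$ matrix. For $1\le a\le b$, let $\alpha_{\{a\}}$ be the $a$th basis vector of $\mathbb C^b$. For a dyadic interval $I\subset\{1,\dots,b\}$ with halves $I',I''$, let $\alpha_I$ maximize $\alpha^*S\alpha$ over the unit vectors of $\operatorname{span}(\alpha_{I'},\alpha_{I''})$. We choose it as a measurable function of the entries of $S$ in $I\times I$. Put $\alpha(S)=\alpha_{\{1,\dots,b\}}$.

The estimator has parameters $(M,b,T)$, where $M$ is a power of two, $T\ge0$ is an integer and $L=b^T\le M$. It uses $T$ stages, on disjoint subsamples of sizes
$$
n_t=\big\lfloor\tfrac n8\big(t^{-2}+(T+1-t)^{-2}\big)\big\rfloor,\qquad 1\le t\le T.
$$
These sizes sum to less than $n/2$. Start with the basis vectors of $\ell^2(\{1,\dots,M\})$. Before stage $t$, there is one unit vector on each consecutive block of $D=b^{t-1}$ frequencies. Stage $t$ replaces each consecutive group $u_1,\dots,u_b$ by $\sum_a\alpha(S)_au_a$, where $S$ is computed on the $t$th subsample as follows.
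\begin{itemize}
\item If $b=2$, then $S=(u_a^*Yu_{a'})_{a,a'}$.
\item Values $b>2$ are used only when $\nu=1$. Let $Y^i$ be the matrix $Y$ of the $i$th trajectory of the subsample alone. Let $V_i\in\R^{b^2}$ list the diagonal entries, and the real and imaginary parts of the upper entries, of
$$\Big(\frac{u_a^*Y^iu_{a'}}{D(1+|a-a'|)}\Big)_{a,a'}.$$
Put $m=\lfloor n_t/3\rfloor$. Let $\bar V$ be the mean of $V_1,\dots,V_m$, and let $\hat\Sigma$ be the mean of $\frac12(V_i-V_{i'})(V_i-V_{i'})^\top$ over $m$ disjoint pairs of other indices. With $\hat\sigma^2=1+\|\hat\Sigma\|_{\rm op}$ and an independent standard Gaussian vector $G$, set
$$\tilde V=\bar V+m^{-1/2}(\hat\sigma^2\mathrm{Id}-\hat\Sigma)^{1/2}G .$$
Form the Hermitian matrix with coordinates $\tilde V$, and multiply its entries by $D(1+|a-a'|)$ to obtain $S$.
\end{itemize}
The added noise makes the errors in $S$ nearly independent. This allows one subsample to serve for $\log_2b$ successive levels.

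Let $\Pi$ be the orthogonal projection on the span of the $M/L$ final vectors, and compute $z$ on the unused trajectories. The merging estimator is
$$
f_{M,b,T}=z_0+2\re\sum_{\ell=1}^M(\Pi z)_\ell e_\ell,\qquad d_f=M.
$$

\paragraph{Selection.} Set aside $n'=\lceil n/\log n\rceil$ trajectories. On the others, with $n-n'$ in place of $n$, compute all candidates with $d_f\le n'$. There are at most $Cn^3$ of them. With $z$ computed on the trajectories set aside, let $\hat\lambda_n$ be a candidate minimizing
$$
\|f\|_2^2-2\sum_\ell\overline{c_\ell(f)}z_\ell+\pen(f),\qquad \pen(f)=(\log n)^6d_f^{2\nu}/n .
$$
Averaging $\hat\lambda_n$ over the auxiliary Gaussian vectors gives a non-randomized estimator whose risk is no larger.

\begin{theo}\label{th:up}
The estimator $\hat\lambda_n$ does not depend on $(s,p,q,A)$. For all $s,A>0$ and $1\le q\le\infty$, its maximal risk is
\begin{enumerate}
\item[(i)] at most $(1+o(1))P_n$ over $H_s(A)$;
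\item[(ii)] $O(r_n)$ over $B^s_{p,q}(A)$ if $2\le p\le\infty$;
\item[(iii)] $O(n^{-2s/(2s+2\nu+1)})$ over $B^s_{p,q}(A)$ if $1\le p<2$ and $ps^*>\nu(2-p)$.
\end{enumerate}
\end{theo}

Thus the logarithm in \cite[Theorem 3.1]{BGKM} is not a price for adaptation. The conditions $s>1/\min(p,2)$ and $\|\lambda\|_\infty<\infty$ of that theorem are not needed either.

\subsection{Proof of the upper bound}

The proof uses two propositions, which are stated and proved in Section \ref{sec:tech}.

\subsubsection{Proof of Theorem \ref{th:up}}

By Proposition \ref{prop:sel}, it is enough to find a candidate with the stated risk for which $d_f^{2\nu}/n$ is smaller than that risk bound by a power of $n$. Such a candidate has $d_f\le n^{1/(2\nu)}\le n'$. Replacing $n$ by $n-n'$ changes the bounds by a factor $1+o(1)$, so we keep writing $n$.

\medskip\noindent\underline{Proof of (i).} Take $M=\lceil M_n\rceil$ and $s'\in[s,s+1/n]$. The weights are at least those of $\hat\lambda_{M_n,s}$, and exceed them by $o(1)$ uniformly. So the bias does not increase, and the variance increases by $o(P_n)$. We conclude by \eqref{eq:linrisk}, since $M^{2\nu}/n\asymp P_n/M$.

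\medskip\noindent\underline{Proof of (ii).} Take a power of two $M$ with $M^{-2s}\asymp r_n$, and apply Proposition \ref{prop:merge}.
\begin{itemize}
\item If $s\ge\nu-1/2$, take $T=0$. Then $M^{2\nu+1}/n\asymp M^{-2s}$.
\item If $s<\nu-1/2$ and $\nu<1$, take $b=2$ and $L=M$. Here $n\asymp M^{4s+2}$, so $M/\sqrt n\asymp M^{-2s}$ and $M^{2\nu}/n\le CM^{-4s}$.
\item If $s<\nu-1/2$ and $\nu>1$, put $u=2s/(2\nu-1)\in(0,1)$, so that $n\asymp M^{2\nu(1+u)}$. Take $b=2$ and $L\asymp M^{1-u}$. Both $M^{2\nu+1}/(nL)$ and $ML^{\nu-1}/\sqrt n$ are of order $M^{u-2\nu u}=M^{-2s}$.
\item If $s<1/2$ and $\nu=1$, fix $T$ with $3/(T+3)\le s$. Let $b$ be the largest power of two with $b^{T+3}\le M$. Then $b^3L\le M\le\sqrt n$ and $M/L\le CM^s$. Hence $M^3/(nL)\le CM^{-3s}$ and $M\log b/\sqrt n\le CM^{-2s}$.
\end{itemize}
In each case the risk is $O(M^{-2s})$, and $M^{2\nu}/n\le n^{-c}M^{-2s}$.

\medskip\noindent\underline{Proof of (iii).} Use thresholding with $2^{j_0}\asymp n^{1/(2s+2\nu+1)}$ and $j_1=\lceil j_0s/s^*\rceil$. The constant term, the levels $j\le j_0$ and the levels $j>j_1$ contribute $O(2^{-2j_0s})$. At the other levels, put $\xi_{jk}=\hat\beta_{jk}-\beta_{jk}$. The squared error on $\beta_{jk}$ is at most
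$$C\min(\beta_{jk}^2,t_j^2)+9\xi_{jk}^2\mathbf 1_{\{|\xi_{jk}|>t_j/2\}}.$$
Use $\min(\beta^2,t^2)\le|\beta|^pt^{2-p}$ and Lemma \ref{lem:mom}(i). Writing $j=j_0+i$, these levels contribute at most
$$
C2^{-2j_0s}\sum_{i\ge1}\Big(i^2\,2^{-i(ps^*-\nu(2-p))}+2^{i(2\nu+1)}e^{-ci^2}\Big)\le C2^{-2j_0s}.
$$
Finally, $ps^*>\nu(2-p)$ is equivalent to $2\nu s/s^*<2\nu+1$, which gives $d_f^{2\nu}/n\le n^{-c}2^{-2j_0s}$. \hfill$\square$

\subsubsection{Technical results}\label{sec:tech}

We use Lindeberg's bound in the following form. Let $F\in C^3(\R^d)$ have directional derivatives of orders $1,2,3$ along unit vectors bounded by $B$. Let $X=\sum X_i$ be a sum of independent vectors, with total mean $\mu$ and covariance $\Gamma$, and let $X'\sim\mathcal N(\mu',\Gamma')$. Then, with $C$ absolute,
\begin{equation}\label{eq:lind}
|\E F(X)-\E F(X')|\le CB\Big(|\mu-\mu'|+\sqrt d\,\|\Gamma-\Gamma'\|_{\rm HS}+\sum_i\E|X_i-\E X_i|^3\Big).
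\end{equation}
Indeed, replacing the $X_i$ one at a time by Gaussian vectors with the same first two moments costs the last term, by Taylor's formula. Interpolating linearly between the two means and the two covariances costs the other terms.

\begin{proposition}\label{prop:merge}
For $M\le n/2$,
$$
\cR(f_{M,b,T},\lambda)\le\sum_{|\ell|>M}|\theta_\ell|^2+C\frac{M^{2\nu+1}}{nL}+
\begin{cases}
0&\text{if }T=0,\\
CM\max(1,L^{\nu-1})/\sqrt n&\text{if }b=2,\ \nu\ne1,\\
C_TM\log b/\sqrt n&\text{if }b>2,\ \nu=1,\ b^3L\le M\le\sqrt n.
\end{cases}
$$
\end{proposition}

\begin{proof}
The projection $\Pi$ has rank $M/L$ and is independent of $z$. Lemma \ref{lem:mom}(i) therefore bounds the stochastic error by the second term. It remains to bound the mean of $\sum_{\ell=1}^M|\theta_\ell|^2-|\Pi\theta|^2$. This quantity is the sum, over all stages and groups, of the losses
$$
\mathcal L=|w|^2-|\alpha(S)^*w|^2\in[0,|w|^2],\qquad w=(u_a^*\theta)_{a\le b}.
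$$
We study one group, conditionally on the earlier stages. Put $E=S-ww^*$. Let $\Delta_I$ be the maximum of $|\alpha^*E\alpha|$ over the unit vectors of $\operatorname{span}(\alpha_{I'},\alpha_{I''})$, and let $\Delta_{\{a\}}=|E_{aa}|$. By the definition of $\alpha_I$,
$$|\alpha_I^*w|^2\ge|\alpha_{I'}^*w|^2+|\alpha_{I''}^*w|^2-2\Delta_I.$$
Summing over the dyadic intervals gives
\begin{equation}\label{eq:loss}
\mathcal L\le2\sum_{|I|\ge2}\Delta_I .
\end{equation}

\noindent\underline{The case $b=2$.} By Lemma \ref{lem:mom}(ii), $\E\mathcal L\le C2^{t\nu}/\sqrt{n_t}$ at stage $t$. There are $M2^{-t}$ groups, so the total is at most
$$\frac{CM}{\sqrt n}\sum_{t=1}^T2^{t(\nu-1)}\min(t,T+1-t).$$
This is the stated bound for $\nu\ne1$.

\medskip\noindent\underline{The case $b>2$: Gaussian errors.} Condition also on $\hat\Sigma$, and suppose first that $\tilde V$ is replaced by a vector with law $\mathcal N(\E V_1,\hat\sigma^2\mathrm{Id}/m)$. Then the $E_{aa'}$, $a\le a'$, are independent and centered, and
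$$\E|E_{aa'}|^2\le\epsilon^2(1+|a-a'|)^2,\qquad \epsilon^2=2\hat\sigma^2D^2/m.$$
The vectors $\alpha_{I'},\alpha_{I''}$ do not depend on the entries in $I'\times I''$. Hence $\E|\alpha_{I'}^*E\alpha_{I''}|^2\le\epsilon^2|I|^2$. Moreover,
$$
\Delta_I\le\max(\Delta_{I'},\Delta_{I''})+|\alpha_{I'}^*E\alpha_{I''}| .
$$
Since $2\sqrt2+1\le4$, induction gives $(\E\Delta_I^2)^{1/2}\le4\epsilon|I|$. By \eqref{eq:loss}, $\E\mathcal L\le8\epsilon b\log_2b$.

\medskip\noindent\underline{The case $b>2$: comparison.} The entries defining $V_i$ have the form $N^{(2)}(\Phi_{aa'})$. The kernels $\Phi_{aa'}$ have disjoint spectra, each of size at most $D^2$. Since $\nu=1$, they satisfy $\|\Phi_{aa'}\|_2\le C$, and so $\|\Phi_{aa'}\|_\infty\le CD$. Let $\Sigma$ be the covariance of $V_1$. Lemma \ref{lem:mom}, applied to these kernels and their linear combinations, gives
$$
\|\Sigma\|_{\rm op}\le C,\qquad\E|V_1|^3\le Cb^3D,\qquad\E|V_1|^4\le Cb^4D^2 .
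$$
Thus $\E\|\hat\Sigma-\Sigma\|_{\rm HS}\le Cb^2D/\sqrt m$. As $m\ge c_Tn$ and $b^3D\le\sqrt n$, we get $\E\hat\sigma\le C_T$.

View $\mathcal L$ as a function of $\tilde V$. For fixed $\hat\Sigma$, let
$$F(x)=\E_G\,\mathcal L\Big(\E V_1+m^{-1/2}\big(x+(\hat\sigma^2\mathrm{Id}-\hat\Sigma)^{1/2}G\big)\Big).$$
The smoothing covariance is at least $\mathrm{Id}$, so \eqref{eq:lind} applies with $B=C|w|^2$. Take $X=\sqrt m(\bar V-\E V_1)$ and $X'\sim\mathcal N(0,\hat\Sigma)$. The latter produces exactly the Gaussian case above. Averaging over $\hat\Sigma$ yields
$$
\E\mathcal L\le C_T\big(bD\log b+b^3D|w|^2\big)/\sqrt n .
$$
A stage has $M/(bD)$ groups, and their values of $|w|^2$ sum to at most $\|\lambda\|_2^2$. Since $b^3D\le M$, each stage costs at most $C_TM\log b/\sqrt n$.
\end{proof}

\begin{proposition}\label{prop:sel}
For any candidate $f$ with non-random parameters,
$$\cR(\hat\lambda_n,\lambda)\le(1+C/\log n)\,\cR(f,\lambda)+C\pen(f).$$
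\end{proposition}

\begin{proof}
Condition on the candidates and put $\xi(h)=\sum_\ell\overline{c_\ell(h)}(z_\ell-\theta_\ell)$. The definition of $\hat\lambda_n$ gives
$$
\|\hat\lambda_n-\lambda\|_2^2\le\|f-\lambda\|_2^2+2\xi(\hat\lambda_n-f)+\pen(f)-\pen(\hat\lambda_n).
$$
Let $\Xi$ be the maximum of $\sqrt{n'}|\xi(f'-f)|/(\|f'-f\|_2\max(d_f,d_{f'})^\nu)$ over the candidates $f'$, with $0/0=0$. By Lemma \ref{lem:mom}(i), $\PP(\Xi>x)\le Cn^3e^{-cx}$. With $\eta=1/\log n$,
$$
2|\xi(\hat\lambda_n-f)|\le\eta\|\hat\lambda_n-f\|_2^2+\pen(f)+\pen(\hat\lambda_n)+n^{2\nu}\Xi^2\mathbf 1_{\{\Xi>\log^2n\}}.
$$
The last term has mean $O(1/n)$. Use $\|\hat\lambda_n-f\|_2^2\le2\|\hat\lambda_n-\lambda\|_2^2+2\|f-\lambda\|_2^2$, rearrange and take expectations.
\end{proof}

\section{Lower bounds on the minimax risk}\label{sec:low}

\subsection{Main result}

\begin{theo}\label{th:low}
Let $s,A>0$ and $1\le p,q\le\infty$.
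\begin{enumerate}
\item[(i)] If $s>\nu-1/2$, then $\cR_n(H_s(A))\ge(1-o(1))P_n$.
\item[(ii)] If $p<\infty$, or $\nu<1$, or $s\ge\nu-1/2$, then $\cR_n(B^s_{p,q}(A))\ge cr_n$.
\end{enumerate}
\end{theo}

In particular, the lower bound of \cite[Theorem 4.1]{BGKM} holds for all $p,q$ as soon as $s\ge\nu-1/2$. By Theorem \ref{th:up}, it fails for smaller $s$ when $p\ge2$. For $s<\nu-1/2$, we do not determine the exact order when $p<2$, or when $p=\infty$ and $\nu\ge1$.

\subsection{Definitions and notations}

We consider intensities $\lambda=\rho(1+h)$, where $\rho\asymp1$ and $h$ is a real trigonometric polynomial with mean zero and $\|h\|_\infty\le1/2$. Let $Q$ be the law of the Poisson process with constant intensity $\rho$. Define
$$
\cT(h_1,\dots,h_r)(x_1,\dots,x_r)=\int\prod_{j=1}^rh_j(x_j-\tau)\,g(\tau)d\tau,\qquad\cT_r(h)=\cT(h,\dots,h).
$$
As in \cite{BGKM}, we integrate the Poisson likelihood ratio over the shift. One trajectory has $Q$-density
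\begin{equation}\label{eq:dens}
f_h(N)=\int\prod_{x\in N}(1+h(x-\tau))\,g(\tau)d\tau=1+\sum_{r\ge1}\frac{N^{(r)}(\cT_r(h))}{r!},
\end{equation}
and $(1-\|h\|_\infty)^K\le f_h\le(1+\|h\|_\infty)^K$.

Let $\Phi_r$ be symmetric kernels with zero integral in each variable. Under $Q$ and given $K$, the points are independent and uniform, so the terms attached to different subsets of points are orthogonal. Since $\E_Q[y^K\binom Kr]=e^{\rho(y-1)}(\rho y)^r/r!$, we obtain for $y\ge1$
\begin{equation}\label{eq:chaos}
\E_Q\Big[y^K\Big(\sum_{r\ge1}\frac{N^{(r)}(\Phi_r)}{r!}\Big)^2\Big]=e^{\rho(y-1)}\sum_{r\ge1}\frac{(\rho y)^r}{r!}\|\Phi_r\|_2^2 .
\end{equation}
Taking $y=2$ bounds the squared Hellinger distance:
\begin{equation}\label{eq:hell}
\mathsf H^2(h,h'):=\E_Q\big(\sqrt{f_h}-\sqrt{f_{h'}}\big)^2\le C\sum_{r\ge1}\frac{(2\rho)^r}{r!}\|\cT_r(h)-\cT_r(h')\|_2^2 .
\end{equation}
By Parseval's identity,
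\begin{equation}\label{eq:pars}
\|\cT(h_1,\dots,h_r)\|_2^2=\sum_{\ell_1,\dots,\ell_r}|\gamma_{\ell_1+\dots+\ell_r}|^2\prod_j|c_{\ell_j}(h_j)|^2 .
\end{equation}
For $r\ge2$, summing first over $\ell_2$ gives
\begin{equation}\label{eq:key}
\|\cT(h_1,\dots,h_r)\|_2^2\le\|g\|_2^2\,\|h_1\|_2^2\,\max_\ell|c_\ell(h_2)|^2\prod_{j\ge3}\|h_j\|_2^2 .
\end{equation}
Finally, $\cT_r(h)-\cT_r(h')$ telescopes into $r$ terms. Up to a permutation of variables, each is $\cT(h-h',h_2,\dots,h_r)$ with $h_j\in\{h,h'\}$.

Our priors need not be carried by the class $\Lambda$. We always bound the maximal risk from below by the prior mean of $\mathbf 1_{\{\lambda\in\Lambda\}}\cR(\hat\lambda,\lambda)$, and then use Bessel's inequality to treat one coordinate at a time.

\subsection{Lower bound with the exact constant}

We prove Theorem \ref{th:low}(i), following the van Trees approach to Pinsker's bound \cite{BL}. Take $M=M_n$, $\rho$, $\delta_\ell$ and $v_\ell$ from Section \ref{sec:lin}, and fix $\eta\in(0,1)$. Let the $\zeta_\ell$ be i.i.d., with variance less than $1$ and a symmetric, compactly supported $C^1$ density of Fisher information at most $1+\eta$. A smooth truncation of a Gaussian density has these properties. Put
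$$
\lambda=\rho(1+h)=\rho+\sum_{\eta M\le|\ell|<M}x_\ell\varphi_\ell,\qquad x_\ell=\sqrt{v_\ell}\,\zeta_\ell .
$$
Then $x_\ell^2\le C_\eta M^{-2s-1}$. The sum $\sum(1+|\ell|^{2s})x_\ell^2$ has independent terms of size $O(1/M)$, and mean at most $(A-\rho^2)\E\zeta_\ell^2+o(1)$.

Let $\Omega_\ell$ be the event that $\lambda\in H_s(A)$ and $\|h\|_\infty\le M^{-s/2}$ for every value of $x_\ell$ in its range. It depends only on the other coordinates. Chebyshev's inequality and \eqref{eq:SZ} give $\min_\ell\PP(\Omega_\ell)\to1$.

On $\Omega_\ell$, apply \eqref{eq:chaos} to $\partial f_h/\partial x_\ell$ with $y=(1-M^{-s/2})^{-1}$. The first kernel has squared norm $|\gamma_\ell|^2/\rho^2$. By \eqref{eq:key}, the kernel of order $r\ge2$ has squared norm at most $C_\eta r^2M^{-2s-1}$. So the Fisher information of one trajectory about $x_\ell$ satisfies
$$
I_\ell\le(1+o(1))|\gamma_\ell|^2/\rho+C_\eta M^{-2s-1}=(1+o(1))|\gamma_\ell|^2/\rho,
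$$
where the last step uses $2s+1>2\nu$.

The van Trees inequality \cite{GL} bounds a quadratic Bayes risk from below by the inverse of the sum of the mean Fisher information and the information of the prior. Given the other coordinates, on $\Omega_\ell$, the Bayes risk for $x_\ell$ is thus at least
$$
\Big(\frac{1+o(1)}{\rho\sigma_\ell^2}+\frac{1+\eta}{v_\ell}\Big)^{-1}\ge\frac{1-o(1)}{1+\eta}\,\rho\sigma_\ell^2\delta_\ell .
$$
Summing and using \eqref{eq:Pn} gives $\cR_n(H_s(A))\ge(1-C\eta-o(1))P_n$. Let $\eta\to0$. \hfill$\square$

\subsection{Lower bounds by Assouad's cube}

From now on $\Lambda=B^s_{p,q}(A)$ and $\rho=A/2$. Call $h$ admissible if $\|h\|_{s,p,q}\le1$ and $\|h\|_\infty\le1/2$; then $\rho(1+h)\in\Lambda$. Let $M$ be a power of two with $M^{-2s}\asymp r_n$. We consider $h_\omega=\sum_k\omega_kw_k$, with orthogonal functions $w_k$ and independent uniform signs $\omega_k$. Let $\omega^k$ be $\omega$ with its $k$th sign reversed.

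\begin{lemma}\label{lem:assouad}
Fix $C_1>0$. Let $\Omega_k$ be the event that $h_\omega$ and $h_{\omega^k}$ are admissible and $n\mathsf H^2(h_\omega,h_{\omega^k})\le C_1$. Then $\cR_n(\Lambda)\ge c\sum_k\|w_k\|_2^2\,\PP(\Omega_k)$.
\end{lemma}

\begin{proof}
The event $\Omega_k$ is a union of pairs $\{\omega,\omega^k\}$. For such a pair, the two laws of the sample have Hellinger affinity at least $(1-C_1/(2n))^n\ge e^{-C_1}$. By Le Cam's two-point bound, the two mean squared errors in the direction $w_k$ add up to at least $c\|w_k\|_2^2$. Sum over the pairs and over $k$.
\end{proof}

\noindent\underline{Proof of Theorem \ref{th:low}(ii) when $s\ge\nu-1/2$ or $\nu<1$.}
Write $M=2^j$ and take $w_k=a\psi_{jk}$ with $a=M^{-s-1/2}$. Every $h_\omega$ is admissible. The term $r=1$ in \eqref{eq:hell} is at most $Ca^2M^{-2\nu}$.

Let $r\ge2$. Since $\sum_k|c_\ell(\psi_{jk})|^2\le1$, Khintchine's inequality gives $\E|c_\ell(h_\omega)|^{2(r-1)}\le(Cra^2)^{r-1}$. The same holds for $h_{\omega^k}$, and at most $3M$ frequencies are involved. Telescope, apply H\"older's inequality to the expectation of \eqref{eq:pars}, and sum first over $\ell_2$. This gives
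$$
\E\|\cT_r(h_\omega)-\cT_r(h_{\omega^k})\|_2^2\le Cr^2a^2(Cra^2)^{r-1}(3M)^{r-2}.
$$
As $r^r\le e^rr!$ and $Ma^2\to0$, we obtain
$$
\E\,\mathsf H^2(h_\omega,h_{\omega^k})\le C\big(M^{-2s-2\nu-1}+M^{-4s-2}\big)\le C/n .
$$
Markov's inequality gives $\PP(\Omega_k)\ge1/2$ for large $C_1$. By Lemma \ref{lem:assouad}, $\cR_n(\Lambda)\ge cMa^2\ge cr_n$. \hfill$\square$

\medskip\noindent\underline{Proof of Theorem \ref{th:low}(ii) when $s<\nu-1/2$ and $\nu>1$.}
Recall that $u=2s/(2\nu-1)<1$ and $n\asymp M^{2\nu(1+u)}$. For a small fixed $\varepsilon>0$, put $a=M^{-\nu u}$ and $J=\lfloor\varepsilon M^u\rfloor$. Then
$$
Ja^2\asymp\varepsilon M^{-2s},\qquad na^2\asymp M^{2\nu},\qquad Ja^{1/\nu}\le\varepsilon,\qquad Ja\to0 .
$$
Draw $\ell_1,\dots,\ell_J$ uniformly without replacement from $\{M+1,\dots,2M\}$, and set $w_k=a(e_{\ell_k}+e_{-\ell_k})$. We have $\|h_\omega\|_\infty\le2Ja\to0$. By \eqref{eq:SZ} and \eqref{eq:bern}, $h_\omega$ is admissible with probability at least $1-C\sqrt\varepsilon$.

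The nonzero Fourier coefficients of $\cT_r(h_\omega)$ are indexed by the tuples $(\pm\ell_{i_1},\dots,\pm\ell_{i_r})$. They equal $a^r\omega_{i_1}\cdots\omega_{i_r}\gamma_X$, where $X$ is the sum of the tuple. Reversing $\omega_k$ affects only the tuples in which the index $k$ occurs an odd number of times. There are at most $2r(2J)^{r-1}$ of them, and we write $\sum'$ for a sum over these. By \eqref{eq:hell},
$$
n\mathsf H^2(h_\omega,h_{\omega^k})\le C(1+\Xi_k),\qquad\Xi_k=\sum_{r\ge2}{\sum}'\,na^{2r}|\gamma_X|^2 .
$$
In each such tuple, the coefficient of $\ell_k$ in $X$ is odd, hence nonzero. Given the other frequencies, $X$ therefore takes each value with probability at most $2/M$. So for every $x>0$,
$$
\E\min(1,x|\gamma_X|^2)\le\frac4M\int_0^\infty\min(1,Cxt^{-2\nu})\,dt\le\frac{Cx^{1/(2\nu)}}M .
$$
By the subadditivity of $\min(1,\cdot)$,
$$
\PP(\Xi_k\ge1)\le C\sum_{r\ge2}r(2J)^{r-1}\frac{(na^{2r})^{1/(2\nu)}}M\le C\sum_{r\ge2}r(2\varepsilon)^{r-1}\le C\varepsilon .
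$$
For small $\varepsilon$, the event $\Omega_k$ thus has probability at least $1/2$ over the signs and frequencies together. Averaging Lemma \ref{lem:assouad} over the frequencies gives $\cR_n(\Lambda)\ge cJa^2\ge cr_n$. \hfill$\square$

\subsection{Lower bound in the critical case}

It remains to treat $\nu=1$ and $s<1/2$, where $M^{2s+1}\asymp\sqrt n/\log n$. We superpose about $\log n$ scales of frequencies. We integrate out a whole block of signs, instead of comparing neighbors on the cube.

\subsubsection{Quantitative settings}

Since $s<1/2$, there is $\kappa\in(0,1/8]$ such that
$$M^{-s}\log n\le n^{-\kappa},\qquad \sqrt n/M^2\le n^{-\kappa},\qquad M^s\le n^{1/8}.$$
Let $R=2^{12}$, $J=\lfloor\varepsilon\log n\rfloor$ and $b=R^{4J}$. We write $\tO(x)$ for a quantity bounded by $Cb^{C'}x$ with $C'$ absolute; this notation absorbs powers of $\log n$. The constant $\varepsilon\in(0,1)$ is fixed so small that the finitely many bounds $\tO(n^{-\kappa})$ below tend to zero.

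For $1\le j\le J$, say that $k\in\{1,\dots,b\}$ has level $j$ if
$$
k\in R^j\Z\qquad\text{and}\qquad\operatorname{dist}(k,R^i\Z)\ge R^{i-(i-j)/4}\quad\text{for all }j<i\le J .
$$
A point has at most one level. Let $\mathcal S$ be the set of points that have one, and put $W_k=R^j\le b^{1/4}$ if $k$ has level $j$.

\begin{lemma}\label{lem:pattern}
We have $bJ/2\le\sum_{k\in\mathcal S}W_k\le bJ$. Moreover, with $C$ absolute,
$$
\sum_{\ell\in\mathcal S\setminus\{k\}}\frac{W_kW_\ell}{(k-\ell)^2}\,W_\ell^{3/8}\le CW_k^{3/8}\qquad\text{for all }k\in\mathcal S .
$$
\end{lemma}

\begin{proof}
The condition indexed by $i$ removes a fraction at most $3\cdot8^{-(i-j)}$ of the $b/R^j$ multiples of $R^j$. These fractions sum to at most $3/7$, which proves the first claim.

Let $k$ have level $j$, fix a level $i$, and put $d=|i-j|$. The points $\ell\ne k$ of level $i$ are $R^i$-separated and lie at distance at least $r=R^{\max(i,j)-d/4}$ from $k$. So $\sum_\ell(k-\ell)^{-2}\le4/(r\min(r,R^i))$ over these points. Hence $\sum_\ell W_kW_\ell(k-\ell)^{-2}$ is at most $4R^{d/4}$ if $i\le j$, and at most $4R^{-d/2}$ if $i>j$. After multiplication by $(W_\ell/W_k)^{3/8}$, both bounds become $4R^{-d/8}$, which is summable in $i$.
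\end{proof}

Our frequencies are the elements of the blocks $M+2bi+\mathcal S$, for $0\le i<\lfloor M/(2b)\rfloor$, with the weights $W_k$ copied from $\mathcal S$. For a small fixed $t\in(0,1)$, put
$$
a_k^2=tW_k/\sqrt n,\qquad w_k=a_k(e_k+e_{-k}).
$$
Then $\|h_\omega\|_2^2\asymp tMJ/\sqrt n\asymp t\varepsilon M^{-2s}$.

Fix a block $B$, and set $w_0=\sum_{k\notin B}\omega_kw_k$. Let $\Omega_B$ be the event that $\|w_0\|_{s,p,q}\le1/2$ and $\|w_0\|_\infty\le n^{-\kappa}$. By \eqref{eq:SZ} and \eqref{eq:bern}, $\PP(\Omega_B)\ge1/2$ for small $t$. Also $\|h_\omega-w_0\|_\infty=\tO(n^{-1/4})$. So on $\Omega_B$, the function $h_\omega$ is admissible and $\|h_\omega\|_\infty=\tO(n^{-\kappa})$, whatever the signs in $B$.

\subsubsection{Bayes risk in one block}

We use the following case of a theorem of Abbe and Boix-Adser\`a \cite[Theorem 3.6]{ABoix}. Put independent uniform signs $\omega_k$ on the vertices of a finite graph. For each edge $e=\{k,\ell\}$, write $\omega_e=\omega_k\omega_\ell$ and observe independently $S'_e\sim\mathcal N(\chi_e\omega_e,\chi_e)$. Then
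\begin{equation}\label{eq:perc}
\E\big[\E(\omega_k\omega_\ell\mid S')^2\big]\le\PP(k\text{ and }\ell\text{ are joined by an open path}),
\end{equation}
where the edges are open independently, with probabilities $\mathsf p_e=\E\tanh^2S'_e$. Note that $\mathsf p_e\le\min(1,\chi_e+\chi_e^2)\le2\chi_e$.

\begin{lemma}\label{lem:block}
Let $t$ be small enough, and fix the signs outside $B$ so that $\Omega_B$ holds. For $k\in B$, the quadratic Bayes risk for estimating $\omega_k$ is $1-o(1)$, uniformly in $B$, $k$ and the fixed signs.
\end{lemma}

\begin{proof}
\underline{Expansion of the likelihood.} The count $K$ is Poisson with mean $\rho$ under every $\omega$, and $n\PP(K>\log n)\to0$. We may therefore condition every trajectory on $K\le\log n$. Its density with respect to $Q'=Q(\cdot\mid K\le\log n)$ is still $f_{h_\omega}$, and now $f_{h_\omega}=1+\tO(n^{-\kappa})$ uniformly.

Let $\bar f$ be the average of $f_{h_\omega}$ over the signs in $B$. Set $\omega_0=1$, and let $e=\{k,\ell\}$ range over the edges of the complete graph on $B\cup\{0\}$. With $F_e=N^{(2)}(\cT(w_k,w_\ell))$, formula \eqref{eq:dens} gives
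$$
f_{h_\omega}=\bar f+\sum_e\omega_eF_e+\mathcal E_\omega,
$$
where $\mathcal E_\omega$ collects the terms of order $r\ne2$ in $f_{h_\omega}-\bar f$.

If $\omega,\omega'$ differ only in $B$, then $\|h_\omega-h_{\omega'}\|_2^2=\tO(n^{-1/2})$. Also $\max_ka_k^2=\tO(n^{-1/2})$. Use \eqref{eq:chaos}, with $|\gamma_k|\le C/M$ for $r=1$ and with \eqref{eq:key} for $r\ge3$. This yields
\begin{equation}\label{eq:rem}
n\E_{Q'}\mathcal E_\omega^2=\tO\big(\sqrt n/M^2+\|h_\omega\|_2^2\big)=\tO(n^{-\kappa}).
\end{equation}

The symmetrized kernels of the $F_e$ have disjoint spectra and zero integral in each variable. Hence the $F_e$ are centered and orthogonal given $K$, and so also under $Q'$. Summing the moduli of their Fourier coefficients gives
$$|F_e|\le CK^2\log n\,\max_ka_k^2=\tO(n^{-1/2}).$$
Put $\chi_e=n\E_{Q'}F_e^2$. Distinct blocks are at distance at least $b$, so \eqref{eq:pars} gives, for distinct $k,\ell\in B$,
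\begin{equation}\label{eq:chi}
\chi_{k\ell}\le Ct^2\frac{W_kW_\ell}{(k-\ell)^2},\qquad
\chi_{k0}\le C\sum_{\ell'\notin B}\frac{W_kW_{\ell'}}{(k-\ell')^2}\le Cb^{-1/2}.
\end{equation}

\noindent\underline{An exponential family.} Let $U_\omega=\sum_e\omega_eF_e/\bar f=\tO(n^{-1/2})$. Define the $Q'$-density $\tilde f_\omega=\bar f\exp(U_\omega-\Psi_\omega)$, where $\Psi_\omega$ is the normalizing constant. We have $\E_{Q'}\bar fU_\omega=0$ and $\bar f=1+\tO(n^{-\kappa})$. Taylor's formula and orthogonality then give
$$
n\Psi_\omega=\frac12\sum_e\chi_e+\tO(n^{-\kappa}),\qquad\tilde f_\omega=\bar f+\sum_e\omega_eF_e+\tO(n^{-1}).
$$
By \eqref{eq:rem}, the squared Hellinger distance between $f_{h_\omega}$ and $\tilde f_\omega$ is $o(1/n)$, uniformly in $\omega$. The two laws of the sample are thus at total variation distance $o(1)$. Since estimators of a sign may be taken in $[-1,1]$, we can work with $\tilde f_\omega$.

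Let $S_e=\sum_{i=1}^n(F_e/\bar f)(N^i)$. The posterior is proportional to $\exp(\sum_e\omega_eS_e-n\Psi_\omega)$, and $n\Psi_\omega$ is constant in $\omega$ up to $o(1)$. So the posterior mean of $\omega_k$ is $\mu_k(S)+o(1)$ uniformly, where
$$
\mu_k(S)=\frac{\sum_\omega\omega_k\exp(\sum_e\omega_eS_e)}{\sum_\omega\exp(\sum_e\omega_eS_e)} .
$$
The Bayes risk is therefore $1-\E\mu_k(S)^2+o(1)$.

\medskip\noindent\underline{Gaussian comparison.} Under $\tilde f_\omega$, the vector $S$ is a sum of $n$ independent terms of norm $\tO(n^{-1/2})$, in dimension at most $b^2$. The expansion of $\tilde f_\omega$ and the orthogonality of the $F_e$ show that
$$
\E S_e=\omega_e\chi_e+\tO(n^{-\kappa}),\qquad\operatorname{Cov}(S_e,S_{e'})=\chi_e\mathbf 1_{\{e=e'\}}+\tO(n^{-\kappa}).
$$
The partial derivatives of $\mu_k$ are joint cumulants of signs. Those of $\mu_k^2$, up to order three, are thus bounded by an absolute constant. Apply \eqref{eq:lind} for each $\omega$ and average. With $S'$ as in \eqref{eq:perc}, we get
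$$\E\mu_k(S)^2=\E\mu_k(S')^2+\tO(n^{-\kappa}).$$

\noindent\underline{Percolation.} In the Gaussian model, $\mu_k(S')=\E(\omega_k\omega_0\mid S')$. By the symmetry $\omega\mapsto-\omega$, it does not matter whether $\omega_0$ is fixed or uniform, so \eqref{eq:perc} applies.

Let $\mathsf P=(\mathsf p_{k\ell})_{k,\ell\in B}$, with zero diagonal. By \eqref{eq:chi} and Lemma \ref{lem:pattern}, we have $\sum_\ell\mathsf P_{k\ell}W_\ell^{3/8}\le\frac12W_k^{3/8}$ for small $t$. Summing over the paths from $k$ to $0$ and using $W_\ell\ge1$,
\[
\E\mu_k(S')^2\le\sum_{i\ge0}\sum_{\ell\in B}(\mathsf P^i)_{k\ell}\,\mathsf p_{\ell0}\le Cb^{-1/2}\sum_{i\ge0}2^{-i}W_k^{3/8}\le Cb^{-1/2+3/32}\to0 .\qedhere
\]
\end{proof}

\subsubsection{Lower bound on $B^s_{p,q}(A)$}

Apply Lemma \ref{lem:block} to every block, conditionally on the signs outside it. By Bessel's inequality,
$$
\cR_n(\Lambda)\ge(1-o(1))\,\rho^2\sum_B\PP(\Omega_B)\sum_{k\in B}\|w_k\|_2^2\ge c\,t\varepsilon M^{-2s}\ge c'r_n .
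$$
This completes the proof of Theorem \ref{th:low}. \hfill$\square$

\begin{thebibliography}{99}\small

\bibitem{Abbe} E.~Abbe, T.~Bendory, W.~Leeb, J.~Pereira, N.~Sharon and A.~Singer. Multireference alignment is easier with an aperiodic translation distribution. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

\bibitem{ABoix} E.~Abbe and E.~Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 30, 2020. Numbering as in arXiv:1806.03227.

\bibitem{ALSS} O.~Al-Ghattas, A.~Little, D.~Sanz-Alonso and M.~Sweeney. Functional multi-reference alignment via deconvolution. arXiv:2506.12201, 2025.

\bibitem{AB} A.~Antoniadis and J.~Bigot. Poisson inverse problems. \emph{Ann. Statist.}, 34:2132--2158, 2006.

\bibitem{BNR} A.~Bandeira, J.~Niles-Weed and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.}, 2:25--75, 2020.

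\bibitem{BL} E.~Belitser and B.~Levit. On minimax filtering over ellipsoids. \emph{Math. Methods Statist.}, 4, 1995.

\bibitem{BG} J.~Bigot and S.~Gadat. A deconvolution approach to estimation of a common shape in a shifted curves model. \emph{Ann. Statist.}, 38:2422--2464, 2010.

\bibitem{BGKM} J.~Bigot, S.~Gadat, T.~Klein and C.~Marteau. Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. \emph{Electron. J. Stat.}, 7:881--931, 2013. Numbering as in arXiv:1105.3625.

\bibitem{BGM} J.~Bigot, S.~Gadat and C.~Marteau. Sharp template estimation in a shifted curves model. \emph{Electron. J. Stat.}, 4:994--1021, 2010.

\bibitem{CT} L.~Cavalier and A.~Tsybakov. Sharp adaptation for inverse problems with random noise. \emph{Probab. Theory Related Fields}, 123, 2002.

\bibitem{DJ} B.~Delyon and A.~Juditsky. On minimax wavelet estimators. \emph{Appl. Comput. Harmon. Anal.}, 3, 1996.

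\bibitem{GL} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{Kahane} J.-P.~Kahane. \emph{Some Random Series of Functions}. Second edition, Cambridge University Press, 1985.

\bibitem{Kroll} M.~Kroll. Nonparametric intensity estimation from noisy observations of a Poisson process under unknown error distribution. \emph{Metrika}, 82, 2019.

\bibitem{LNW} A.~Lee, B.~Nadler and L.~Wasserman. Treelets: an adaptive multi-scale basis for sparse unordered data. \emph{Ann. Appl. Stat.}, 2, 2008.

\bibitem{Massart} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Lecture Notes in Mathematics 1896, Springer, 2007.

\bibitem{Meyer} Y.~Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.

\bibitem{Pinsker} M.~Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission}, 16, 1980.

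\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.}, 2, 2020.

\bibitem{RB} P.~Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. \emph{Probab. Theory Related Fields}, 126:103--153, 2003.

\end{thebibliography}
\end{document}
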